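# Online Multitask Classification with a Hidden Task Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a graph of relations among $K$ tasks, the multitask Perceptron can gain a factor $K$ over independent learning. Cavallanti, Cesa-Bianchi and Gentile asked whether meaningful bounds survive when the graph is hidden and shows only through the choice of the active tasks. We prove that they do whenever the tasks first appear in the order in which a random walk discovers the graph. Everything else may be adversarial, and the learner is given no edges. One fixed interaction matrix, applied to the tasks in order of appearance, matches the known-graph bound up to a factor $O(\log^4K)$. This holds on every connected weighted graph, with high probability, for all reference vectors at once, and with no additive term in $K$. The algorithm has no parameters and takes time $O(d\log K)$ per step in dimension $d$. A slower algorithm achieves the factor $O(\log^2K)$, which we show to be optimal. The main tool is a uniform bound, in terms of electrical capacity, on how often the discovery order of a random walk alternates between two sets of vertices.

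**Keywords:** mistake bounds, multitask learning, graph Laplacian, random walks, effective resistance

## 1. Introduction

An online multitask learner receives examples from $K$ classification tasks and tries to use a mistake on one task to avoid mistakes on the others. The multitask Perceptron of Cavallanti et al. (2010) does this through an interaction matrix $A$. When task relations are described by a graph with Laplacian $L$, they take $A=I+L$. On data separated with unit margin by reference vectors $u_1,\dots,u_K$, their algorithm makes at most

$$\max_i (A^{-1})_{i,i}\Big(\sum_i\|u_i\|^2+\sum_{(i,j)\in E}\|u_i-u_j\|^2\Big) \tag{1}$$

mistakes.

Consider two equal cliques joined by a perfect matching, with one reference vector of norm $B$ for each clique. Then (1) is at most $12B^2$, while the bound for independent Perceptrons is $KB^2$. The gain depends on knowing the graph. A learner that has to find out from the labels which clique each task belongs to makes order $K$ mistakes.

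The second open problem of Cavallanti et al. (2010) asks what can be achieved when the graph is hidden and must be inferred from the sequence of active tasks. For this to be possible, the sequence must carry information about the graph. Requiring it to follow edges is not enough (Proposition 12). We study the case where new tasks are reached by a *random* walk, as when a user browses linked topics or a crawler explores a network.

One could try to estimate the graph from the walk, but an accurate estimate arrives only after the tasks have been visited, and by then order $K$ mistakes may have been made. We show that no estimate is needed. It suffices to number the tasks as they appear and share updates along a fixed tree on those numbers.

### 1.1 Main Contributions

We assume only that the order of *first appearances* is that of a random walk. The adversary may return to earlier tasks at will, and may choose the examples and the reference vectors after seeing the whole walk.

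1. A parameter-free Perceptron that is given no graph attains (1), and its hinge loss version, up to a factor $O(\log^4K)$ in the complexity term (Theorem 1). It takes time $O(d\log K)$ per step, compared with $O(dK)$ for a dense interaction matrix update.

2. The optimal worst-case factor is $\Theta(\log^2K)$ (Theorems 8 and 11). The algorithm attaining it takes exponential time in general. Polynomial time suffices for reference vectors of bounded norm.

3. On every graph, the two algorithms are within these factors of the best possible mistake bound of a learner that knows the graph, for reference vectors of given norm and Laplacian energy (Corollary 14).

The upper bounds rest on a theorem about random walks. With high probability, for all pairs of disjoint vertex sets simultaneously, the discovery order alternates between the two sets at most $O(\log K)$ times their normalized capacity (Theorem 5). No assumption is made on mixing, degrees or weights. We have not optimized the absolute constants, which are large.

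Section 2 defines the protocol. Section 3 presents the efficient algorithm, and Section 4 analyzes the discovery order. Section 5 determines the optimal factor, and Section 6 gives the comparison on each individual graph.

### 1.2 Related Work

Multitask kernels are due to Evgeniou et al. (2005). Several papers learn task relations online. Saha et al. (2011) update the interaction matrix without a mistake analysis. Cesa-Bianchi et al. (2022) adapt to the variance of the tasks. Laforgue et al. (2022) study competition with the best matrix under independent activations. Herbster et al. (2020) handle hidden groups of identical tasks, at an additive cost at least linear in the number of tasks. These works do not use the order of activations as evidence of relatedness. Without such evidence, the two-clique example forces order $K$ mistakes.

The closest techniques come from predicting binary labels on a *known* graph. Herbster et al. (2009) linearize the graph by depth-first search and place a binary tree over the resulting path. We borrow the idea of a tree over a linear order. Cesa-Bianchi et al. (2013) linearize a random spanning tree, which an observed walk can generate (Broder, 1989; Aldous, 1990). Their analysis controls the expected number of cut edges. We must also control vectors that change gradually along long paths, and our learner need not observe any edge. Herbster (2008) gives mistake bounds through covers in the resistance metric, an idea used in Section 6. Unknown graphs are considered by Cesa-Bianchi et al. (2011) and Gentile et al. (2013), in protocols that reveal edges to the learner.

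Our jump inequality is motivated by Markov type (Ball, 1992; Naor et al., 2006), which controls a fixed function along a stationary reversible chain. We need all functions at once, along the first visits of a walk with an arbitrary start. Orders that cross every set of a family few times go back to Chazelle and Welzl (1989).

## 2. The Hidden Graph Protocol: Preliminaries

Let $G$ be a connected undirected graph on the tasks $\{1,\dots,K\}$, where $K\ge2$, with weights $\omega_{ij}\ge0$ and Laplacian $L$. A random walk starts from an arbitrary task and moves from $i$ to $j$ with probability proportional to $\omega_{ij}$. Its *discovery order* $v_1,\dots,v_K$ lists the tasks by time of first visit. We call $k$ the *rank* of $v_k$.

At step $t$ the learner receives a task $i_t$ and a unit vector $x_t\in\mathbb R^d$, predicts a label, and then sees $y_t\in\{-1,1\}$. A finite sequence of examples is *compatible* with the walk if its distinct tasks, listed by first appearance, form a prefix of $v_1,\dots,v_K$. For instance, $i_1,i_2,\dots$ may be the walk itself. The learner is given neither $G$ nor the walk.

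For $u=(u_1,\dots,u_K)\in\mathbb R^{Kd}$, the hinge loss is $\ell_t(u)=\max\{0,1-y_tu_{i_t}^\top x_t\}$. We say that $u$ *separates* a sequence if all these losses vanish. For a positive definite $K\times K$ matrix $A$, let $A_\otimes=A\otimes I_d$ and

$$c_A=\max_i(A^{-1})_{i,i},\qquad \Phi_A(u)=c_A\,u^\top A_\otimes u .$$

By Cauchy–Schwarz, $\|u_i\|^2\le\Phi_A(u)$ for every $i$.

After a mistake, the multitask Perceptron with matrix $A$ adds $(A^{-1})_{j,i_t}y_tx_t$ to the weight vector of each task $j$. By Theorem 1 of Cavallanti et al. (2010), its number of mistakes $m$ obeys

$$m\le\sum_{t\in\mathcal M}\ell_t(u)+\Phi_A(u)+\sqrt{\Phi_A(u)\sum_{t\in\mathcal M}\ell_t(u)} \tag{2}$$

for every $u$, where $\mathcal M$ is the set of steps with a mistake.

A *graph matrix* of $G$ is a matrix $A=L+\operatorname{diag}(\kappa)$, where $\kappa\in\mathbb R^K$ is nonnegative and nonzero. Thus

$$f^\top Af=\sum_{i<j}\omega_{ij}(f_i-f_j)^2+\sum_i\kappa_if_i^2 . \tag{3}$$

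Since $\Phi_A$ is unchanged by rescaling $A$, this covers $I+bL$ for every $b>0$. For an unweighted graph, (1) is $\Phi_{I+L}(u)$. Our learners are not told $\kappa$.

### 2.1 Notation and Network Facts

We write $C$ for an absolute constant that may change between occurrences, and $e_i$ for a standard basis vector. Vectors in $\mathbb R^K$ are also viewed as functions on tasks. We use the following standard facts (see Lyons and Peres, 2016).

- Join each task $i$ to a new *ground* vertex by an edge of weight $\kappa_i$. The entries of $\Gamma=A^{-1}$ lie in $[0,c_A]$, and $\Gamma_{i,i}$ is the effective resistance from $i$ to the ground.
- Effective resistance $R$ is a metric, and $(f_i-f_j)^2$ is at most $R(i,j)$ times the Laplacian energy of $f$. Also, $R(i,j)$ is the least energy $\sum_e\theta_e^2/\omega_e$ of a unit flow $\theta$ from $i$ to $j$. The optimal flow has $|\theta_e|\le1$ on each edge.
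- The Schur complement of a Laplacian onto a vertex subset is a Laplacian with the same effective resistances on that subset. Its quadratic form is the least energy of an extension to all vertices. The optimal extension takes convex combinations of the given values.
- A connected graph on $n$ vertices satisfies Foster's identity $\sum_{i<j}\omega_{ij}R(i,j)=n-1$.

## 3. The Graph-free Multitask Perceptron Algorithm

For an integer $k\ge1$, let $p(k)$ be obtained by clearing the lowest nonzero binary digit of $k$. Let $\operatorname{anc}(k)$ be the set of nonzero terms of $k,p(k),p(p(k)),\dots$. For example, $\operatorname{anc}(13)=\{13,12,8\}$. This is the tree of Fenwick (1994). The algorithm in Figure 1 stores one vector at each node and does not need to know $K$.

```
Initialization: no task has a rank; θ_k = 0 for all k ≥ 1.
For t = 1, 2, ...
    1. Receive i_t and x_t. If i_t is new, give it the next rank.
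    2. Let k be the rank of i_t, and let w be the sum of θ_a
       over a in anc(k).
    3. Predict SGN(w·x_t) and receive y_t.
    4. After a mistake, add y_t x_t to θ_a for each a in anc(k).
```

Figure 1: The graph-free multitask Perceptron.

**Theorem 1** *Fix $G$, a graph matrix $A$ of $G$, and $\delta\in(0,1)$. With probability at least $1-\delta$ over the walk, the following holds for all compatible sequences and all $u\in\mathbb R^{Kd}$. The algorithm in Figure 1 makes*

$$m\le\sum_{t\in\mathcal M}\ell_t(u)+H+\sqrt{H\sum_{t\in\mathcal M}\ell_t(u)}$$

*mistakes, where $H=C\ln(K/\delta)\,(\ln K)^3\,\Phi_A(u)$.*

The reason is that reference vectors of small complexity make few large jumps along the discovery order. Put $z_0=0$ and $z_k=u_{v_k}$. For $\lambda>0$, let $N_\lambda(u)$ be the largest $n$ for which there are indices

$$0\le a_1<b_1\le a_2<b_2\le\dots\le a_n<b_n\le K$$

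with $\|z_{b_j}-z_{a_j}\|\ge\lambda$ for all $j$.

**Theorem 2** *Fix $G$, $A$ and $\delta$ as above. With probability at least $1-\delta$, for all $d$, all $u\in\mathbb R^{Kd}$ and all $\lambda>0$,*

$$\lambda^2N_\lambda(u)\le C\ln(K/\delta)\,\Phi_A(u).$$

Theorem 2 is proved in Section 4.

**Proof** [Theorem 1] Define a matrix $T$, indexed by ranks, through

$$f^\top Tf=\sum_{k=1}^K(f_k-f_{p(k)})^2,\qquad f_0=0 .$$

Since $f_k=\sum_{a\in\operatorname{anc}(k)}(f_a-f_{p(a)})$, we have $(T^{-1})_{k,k'}=|\operatorname{anc}(k)\cap\operatorname{anc}(k')|$. Hence Figure 1 is the multitask Perceptron with matrix $T$, and $c_T\le1+\log_2K$.

Group the pairs $(p(k),k)$ by the value $k-p(k)=2^j$. There are at most $1+\log_2K$ groups. Within a group, $k$ is an odd multiple of $2^j$, so the intervals $[p(k),k]$ do not overlap.

Let $\Delta_1\ge\Delta_2\ge\cdots$ be the nonzero values of $\|z_k-z_{p(k)}\|$ in one group. Then $N_{\Delta_n}(u)\ge n$, so Theorem 2 gives $\Delta_n^2\le C\ln(K/\delta)\Phi_A(u)/n$. Summing over $n$ and over the groups yields

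$$\sum_{k=1}^K\|z_k-z_{p(k)}\|^2\le C\ln(K/\delta)(\ln K)^2\,\Phi_A(u). \tag{4}$$

Multiply by $c_T$ and apply (2) with the matrix $T$. ■

**Remark 3** Inequality (4) compares two quadratic forms and involves neither labels nor losses. Any guarantee that depends on the interaction matrix only through $\Phi_A(u)$ therefore transfers to $T$. The usual regret bound of multitask gradient descent on Lipschitz convex losses is one example.

**Remark 4** Restarts are also covered. Suppose that at a task of weighted degree $g$ the walk jumps to a uniformly random task with probability $1/(1+g)$. Ignoring self-loops, this is the walk on a graph with Laplacian $L'=L+I-\mathbf 1\mathbf 1^\top/K$. Since $I+L\preceq I+L'\preceq2(I+L)$, we have $\Phi_{I+L'}\le2\Phi_{I+L}$. In this version $G$ may be disconnected.

## 4. Analysis of the Discovery Order

Let $P,Q$ be disjoint sets of tasks. Delete from the discovery order all tasks outside $P\cup Q$, and let $\operatorname{runs}(P,Q)$ be the number of maximal blocks of consecutive tasks from $P$. Enlarging $P$ or $Q$, while keeping them disjoint, cannot decrease this number. Define the normalized capacity

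$$\operatorname{cap}(P,Q)=c_A\min\{f^\top Af:\ f=1\text{ on }P,\ f=0\text{ on }Q\}.$$

If $P$ is nonempty, then $\operatorname{cap}(P,Q)\ge1$.

**Theorem 5** *Fix $G$, a graph matrix $A$ of $G$, and $\delta\in(0,1)$. With probability at least $1-\delta$, all disjoint $P,Q$ satisfy*

$$\operatorname{runs}(P,Q)\le C\ln(K/\delta)\operatorname{cap}(P,Q).$$

The difficulty is that the walk may travel between $P$ and $Q$ very many times before it covers the graph. We show that just after a discovery, the walk is likely to stay for a while among tasks where it has spent little time. Each task can supply only a limited amount of such time, and we charge the runs to this supply.

Throughout the section we rescale $\omega$ and $\kappa$ so that $c_A=1$. This changes neither the law of the discovery order nor the capacities. We set $s=\ln(8K/\delta)$.

### 4.1 Occupation Times

Run the walk $X_\tau$ in continuous time, jumping from $i$ to $j$ at rate $\omega_{ij}$. Add *marks* along the trajectory at rate $\kappa(X_\tau)$. Marks serve only the analysis and do not affect the motion. Started at $i$, the walk spends an exponentially distributed time of mean $\Gamma_{i,i}$ at $i$ before the first mark.

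We use two standard martingales of finite Markov chains. For a positive function $\psi$, the first is

$$\psi(X_\tau)\exp\Big(\int_0^\tau\frac{L\psi}{\psi}(X_r)\,dr\Big). \tag{5}$$

For any function $f$, if $\zeta$ is the first mark after a stopping time $\sigma$, the second is

$$f(X_\tau)\mathbb 1\{\tau<\zeta\}+\int_\sigma^{\tau\wedge\zeta}(Af)(X_r)\,dr,\qquad\tau\ge\sigma . \tag{6}$$

Let $O_\tau(i)$ be the time spent at $i$ up to time $\tau$, and define

$$F_\tau(i)=\sum_j\Gamma_{i,j}\kappa_jO_\tau(j).$$

Note that $(AF_\tau)(i)=\kappa_iO_\tau(i)\ge0$. Call $\tau$ *balanced* if, for every $i$,

$$O_\tau(i)\le2F_\tau(i)+2s\qquad\text{and}\qquad F_\tau(i)\le2O_\tau(i)+2s .$$

The next lemma is in the spirit of the local time estimates used for blanket times (Kahn et al., 2000).

**Lemma 6** *The event $\mathcal B$ that all times are balanced has probability at least $1-\delta/2$.*

**Proof** Fix $i$ and let $g=\Gamma e_i$. Then $0\le g\le1$ and $Lg=e_i-\kappa g$, with products taken pointwise. Moreover, $F_\tau(i)=\int_0^\tau(\kappa g)(X_r)\,dr$. The functions $1+g$ and $2-g$ take values in $[1,2]$ and satisfy

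$$\frac{L(1+g)}{1+g}\ge\frac{e_i}2-\kappa g,\qquad\frac{L(2-g)}{2-g}\ge\frac{\kappa g}2-e_i .$$

The corresponding martingales (5) start at values at most $2$. They dominate $\exp(O_\tau(i)/2-F_\tau(i))$ and $\exp(F_\tau(i)/2-O_\tau(i))$, respectively. By the maximal inequality, each ever exceeds $e^s$ with probability at most $2e^{-s}$. A union bound gives total failure probability at most $4Ke^{-s}=\delta/2$. ■

### 4.2 A Single Pair of Sets

**Lemma 7** *For fixed disjoint $P,Q$ and every positive integer $n\ge560\,s\operatorname{cap}(P,Q)$,*

$$\Pr\big(\mathcal B\text{ and }\operatorname{runs}(P,Q)\ge n\big)\le e^{-n/8}.$$

**Proof** Let $h$ attain the minimum defining the capacity. Then $0\le h\le1$, $Ah=0$ outside $P\cup Q$, and $Ah\ge0$ on $P$. Let $\mu$ equal $Ah$ on $P$ and zero elsewhere. Thus

$$\sum_i\mu_i=h^\top Ah=\operatorname{cap}(P,Q).$$

An *attempt* starts whenever a task of $P$ is discovered and no attempt is in progress. It ends at the next mark or the next visit to $Q$, whichever comes first. The first discovery in each run starts an attempt, so there are at least $\operatorname{runs}(P,Q)$ attempts. Call an attempt *successful* if

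(i) every task occupied during the attempt has total occupation time at most $35s$ when the attempt ends, and

(ii) the integral of $\mu(X_\tau)$ over the attempt is at least $1/4$.

By (i), all successful attempts together spend at most $35s$ time at any one task. By (ii), their number is therefore at most

$$4\cdot35s\sum_i\mu_i=140\,s\operatorname{cap}(P,Q)\le n/4 . \tag{7}$$

We claim that an attempt starting at a balanced time $\sigma$ succeeds with conditional probability at least $1/2$. Condition on the past at $\sigma$.

For (i), the task $X_\sigma$ is new, so $O_\sigma(X_\sigma)=0$ and $F_\sigma(X_\sigma)\le2s$. Apply (6) to the now fixed function $F_\sigma$. Since $AF_\sigma\ge0$, the process $F_\sigma(X_\tau)\mathbb 1\{\tau<\zeta\}$ is a nonnegative supermartingale. With probability at least $7/8$ it never exceeds $16s$. In that case, balance gives $O_\sigma(j)\le34s$ for every $j$ visited before $\zeta$.

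The additional time spent at any task before $\zeta$ is stochastically dominated by an exponential variable of mean $1$. It exceeds $s$ at some task with probability at most $Ke^{-s}\le1/8$. Hence (i) fails with probability at most $1/4$.

For (ii), apply (6) to $h$. Stop when the attempt ends or the integral of $\mu$ reaches $1/4$. The stopped martingale is bounded and starts at $1$. Its integral term is at most $1/4$. Its first term is at most $1$, and is zero at the stopping time if (ii) fails. Hence $1\le\Pr(\text{(ii) holds})+1/4$. This proves the claim.

Let $\xi_j=1$ if the $j$-th attempt succeeds, starts at an unbalanced time, or does not exist. Let $\xi_j=0$ otherwise. Given $\xi_1,\dots,\xi_{j-1}$, the variable $\xi_j$ equals $1$ with probability at least $1/2$. On the event in the statement, (7) gives $\xi_1+\dots+\xi_n\le n/4$. By comparison with a binomial variable and Hoeffding's inequality, this has probability at most $e^{-n/8}$. ■

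### 4.3 All Pairs of Sets

A Perceptron-type argument shows that every pair of small capacity is contained in a pair with a short description. This permits a union bound.

**Proof** [Theorem 5] For an integer $q\ge1$, let $\mathcal F_q$ consist of the vectors $f$ with $f^\top Af\le4q$ that are sums of at most $9q$ vectors of the form $\pm\frac13\Gamma e_i$. Then $|\mathcal F_q|\le(2K+1)^{9q}\le e^{9qs}$.

For $f\in\mathcal F_q$, set $P_f=\{f\ge2/3\}$ and $Q_f=\{f\le1/3\}$. The map $r\mapsto\min\{1,\max\{0,3r-1\}\}$ is $3$-Lipschitz and vanishes at zero. Composing it with $f$ and using (3) gives $\operatorname{cap}(P_f,Q_f)\le36q$.

Apply Lemma 7 to these pairs with $n=\lceil20160\,sq\rceil$. Together with Lemma 6, it shows that

$$\operatorname{runs}(P_f,Q_f)\le20160\,sq\qquad\text{for all }q\ge1\text{ and }f\in\mathcal F_q, \tag{8}$$

except with probability at most $\delta/2+\sum_{q\ge1}e^{9qs-2520qs}\le\delta$.

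Now take any disjoint $P,Q$. We may assume that $P$ is nonempty. Let $h$ attain their capacity, and put $q=\lceil h^\top Ah\rceil\le2\operatorname{cap}(P,Q)$. Start with $f=0$. As long as some $i$ has $|h_i-f_i|>1/3$, add $\frac13\operatorname{sgn}(h_i-f_i)\Gamma e_i$ to $f$. Each step changes $(h-f)^\top A(h-f)$ by

$$-\tfrac23|h_i-f_i|+\tfrac19\Gamma_{i,i}<-\tfrac19 .$$

The procedure therefore stops within $9q$ steps. Since $(h-f)^\top A(h-f)\le q$, the triangle inequality gives $f^\top Af\le4q$. Thus $f\in\mathcal F_q$. At termination, $P\subseteq P_f$ and $Q\subseteq Q_f$, so (8) proves the theorem. ■

### 4.4 From Sets to Reference Vectors

We finish with two classical devices, slicing into level sets and Gaussian projection.

**Proof** [Theorem 2] Work on the event of Theorem 5. First consider a scalar function $f$. Put $\varepsilon=\lambda/2$ and $I_j=[j\varepsilon,(j+1)\varepsilon]$ for $j\in\mathbb Z$. Let $\varphi_j(r)$ be the fraction of $I_j$ lying between $0$ and $r$. Then $\varphi_j(0)=0$ and

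$$\sum_j|\varphi_j(r)-\varphi_j(r')|=|r-r'|/\varepsilon .$$

Set $P_j=\{i:\varphi_j(f_i)=1\}$ and $Q_j=\{i:\varphi_j(f_i)=0\}$. Using $\varphi_j\circ f$ in the definition of capacity and summing (3) over $j$, we get

$$\sum_j\operatorname{cap}(P_j,Q_j)\le\Phi_A(f)/\varepsilon^2 .$$

Take a family of nonoverlapping jumps of size at least $\lambda$. Each crosses some $I_j$ completely. For a fixed $j$, write the letters $P$ and $Q$ as the tasks of $P_j$ and $Q_j$ occur in the discovery order, with an initial $Q$ for the index $0$. The jumps crossing $I_j$ contain distinct changes of letter, and the word has at most $2\operatorname{runs}(P_j,Q_j)$ changes. Therefore

$$N_\lambda(f)\le2\sum_j\operatorname{runs}(P_j,Q_j)\le C\ln(K/\delta)\,\Phi_A(f)/\lambda^2 .$$

For general $u$, let $\gamma$ be a standard Gaussian vector in $\mathbb R^d$, and put $f_i=\gamma^\top u_i$. Then $\mathbb E_\gamma\Phi_A(f)=\Phi_A(u)$. A jump of $u$ of size at least $\lambda$ becomes a jump of $f$ of size at least $\lambda/2$ with probability at least $1/2$. Hence $N_\lambda(u)\le2\,\mathbb E_\gamma N_{\lambda/2}(f)$. The scalar bound holds for every $\gamma$, and taking its expectation completes the proof. ■

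## 5. The Optimal Price of Hiding the Graph

We now drop the requirement of efficiency and determine the best possible factor.

### 5.1 Upper Bound

**Theorem 8** *There is a deterministic learner, given only $K$, with the following property. Fix $G$, a graph matrix $A$ of $G$, and $\delta\in(0,1)$. With probability at least $1-\delta$, for all compatible sequences and all $u$, its number of mistakes satisfies*

$$m\le8\sum_t\ell_t(u)+C\ln(K/\delta)\,(\ln K)\,\Phi_A(u).$$

Theorem 2 splits the ranks into few intervals on which $u$ is nearly constant. The learner guesses these intervals, together with a sparse graph on one representative from each. The following lemma, proved in the appendix, bounds the number of graphs needed.

**Lemma 9** *For each $q\ge1$ there is an explicit family $\mathcal A_q$ of at most $(17q^4)^{4q}$ positive definite $q\times q$ matrices with the following property. For every graph matrix $A$ and every list $Z$ of $q$ distinct tasks, some $\widehat A\in\mathcal A_q$ satisfies $\Phi_{\widehat A}(u_Z)\le54\,\Phi_A(u)$ for all $u$, where $u_Z$ is the restriction of $u$ to $Z$.*

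**Proof** [Theorem 8] An expert consists of a partition of the ranks into $q$ intervals and a matrix in $\mathcal A_q$. It treats each interval as one task and runs the multitask Perceptron with that matrix. Give it initial weight

$$\pi=\Big(2^q\tbinom{K-1}{q-1}|\mathcal A_q|\Big)^{-1}.$$

The weights sum to at most $1$, and $\log_2(1/\pi)\le Cq\ln K$.

Combine the experts by Weighted Majority (Littlestone and Warmuth, 1994), halving an expert's weight whenever it errs. Each mistake of the vote multiplies the total weight by at most $3/4$. For an expert making $m'$ mistakes we obtain $\pi2^{-m'}\le(3/4)^m$, and hence

$$m\le\tfrac52\big(m'+Cq\ln K\big). \tag{9}$$

Fix $u$. If $\Phi_A(u)<1/4$, then every hinge loss is at least $1/2$ and the theorem is immediate. Otherwise, scan the ranks in order. Open a new interval whenever $u_{v_k}$ is at distance at least $1/2$ from the first vector of the current interval. On the event of Theorem 2, the number of intervals is

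$$q\le1+N_{1/2}(u)\le C\ln(K/\delta)\Phi_A(u).$$

Let $Z$ list the first tasks of these intervals, and choose $\widehat A$ by Lemma 9. For the resulting expert, the reference vector $2u_Z$ has signed margin at least $2y_tu_{i_t}^\top x_t-1$ at step $t$. Its hinge loss is thus at most $2\ell_t(u)$, and its complexity is at most $216\,\Phi_A(u)$. By (2),

$$m'\le3\sum_t\ell_t(u)+324\,\Phi_A(u).$$

Substitute this into (9). ■

**Remark 10** For bounded reference vectors the same order is attained in polynomial time. Keep only the experts with $\widehat A=I$, and give a partition into $q$ intervals weight $K^{1-q}/e$. These weights sum to at most $1$. If $\max_i\|u_i\|\le B$, the proof above gives

$$m\le8\sum_t\ell_t(u)+C\ln(K/\delta)\,(B^2+\ln K)\,\Phi_A(u).$$

It now suffices to run one Perceptron for each of the $O(K^2)$ intervals. The weight of a partition is proportional to a product over its intervals, so the vote is computed by dynamic programming over prefixes and suffixes.

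### 5.2 Lower Bound

The next theorem matches Theorem 8 for complexities up to $K^{1-\epsilon}$, for any fixed $\epsilon>0$. One logarithm comes from the time needed to discover the last tasks of a clique. The other comes from locating each change of clique in the discovery order.

**Theorem 11** *Let $K=2n$, let $d=2$, and let $b$ be an integer with $1\le b\le n/100$. There are an unweighted graph $G$ and a vector $u$ with $\Phi_{I+L}(u)\le16b$ for which the following holds. If the tasks are renamed uniformly at random, an adversary can force every learner, randomized or not, to make $\Omega\big(b\ln^2(K/b)\big)$ expected mistakes on a compatible sequence separated by $u$.*

**Proof** Join two $n$-cliques by a $b$-regular bipartite graph. Set $u_i=(1,1)$ on one clique and $u_i=(-1,1)$ on the other. Deleting the bipartite edges can only increase $c_{I+L}$, so $c_{I+L}\le2/(n+1)$. Also $u^\top(I+L)_\otimes u=4n+4bn$. This gives $\Phi_{I+L}(u)\le16b$.

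Let $\chi_k$ be the first coordinate of $u_{v_k}$. The adversary first presents all tasks in discovery order, with instance $e_2$ and label $1$. Because the names are random, this reveals nothing about $\chi$. It can then *query* $\chi_k$ by presenting $v_k$ with instance $e_1$.

After $k$ discoveries, let $r$ be the number of undiscovered tasks in the clique of $v_k$, and let $r'$ be the number in the other clique. Both are determined by $\chi_1,\dots,\chi_k$. In continuous time, the walk leaves its current clique at rate $b$ and makes a discovery within it at rate $r$. After leaving, it makes a discovery before returning with probability at least $r'/(r'+b)$. Thus, if $r,r'\ge b$,

$$\frac b{4r}\le\Pr(\chi_{k+1}\ne\chi_k\mid\chi_1,\dots,\chi_k)\le\frac br . \tag{10}$$

Let $J$ be the largest power of two not exceeding $\sqrt{n/b}$. The adversary queries $\chi_1$ and then processes consecutive blocks of $J$ ranks. It continues as long as both counts are at least $4bJ$ at the start of a block.

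Consider a block following rank $k$, with initial counts $r,r'$, and condition on $\chi_1,\dots,\chi_k$. For $j=1,\dots,J$, let pattern $j$ consist of $j-1$ copies of $\chi_k$ followed by $J-j+1$ copies of $-\chi_k$. Within the block, every conditional probability of a change is at most $1/(2J)$. By (10), each pattern has probability at least

$$\frac b{4r}\Big(1-\frac1{2J}\Big)^{J-1}\ge\frac b{8r}.$$

The adversary makes the $\log_2J$ queries of a binary search among these patterns, choosing each from the previous answers. It then queries the rest of the block. Under the uniform distribution on patterns, each answer in the search is a fair coin. The conditional expected number of mistakes in the block is therefore at least

$$\frac{Jb}{8r}\cdot\frac{\log_2J}2 . \tag{11}$$

To sum (11), track the potential $\ln r+\ln r'$, which is symmetric in the two cliques. During the block, the logarithm of the count that was initially $r$ falls by at most $2J/r$. The other count falls only if a change occurs, which has probability at most $2Jb/r$. Its logarithm then falls by at most $2J/r'\le1/(2b)$. The conditional expected decrease of the potential is thus at most $3J/r$.

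When the adversary stops, the potential has fallen by at least $\ln\frac{n-1}{4bJ}$. Summing (11), the expected number of mistakes is at least

$$\frac{b\log_2J}{48}\,\ln\frac{n-1}{4bJ}=\Omega\big(b\ln^2(K/b)\big).$$

■

### 5.3 The Role of the Walk

The adversary of Theorem 11 hides the intermediate steps of the walk and revisits tasks freely. We record two lower bounds for the case where the learner sees every step.

**Proposition 12** *Suppose that $i_1,i_2,\dots$ is the walk itself and that tasks are renamed at random. The following hold for infinitely many $K$ and every learner.*

*(a) If the adversary chooses the walk, it can force $\Omega(K)$ expected mistakes on sequences separated by some $u$ with $\Phi_{I+L}(u)\le16$.*

*(b) If the walk is random and the adversary sees it in advance, it can force $\Omega(\ln K/\ln\ln K)$ expected mistakes on sequences separated by some $u$ with $\Phi_A(u)\le24$, for a fixed graph matrix $A$.*

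**Proof** (a) Use the graph and vector of Theorem 11 with $b=1$, so that the tasks form matched pairs. Proceed in stages, each starting at a task whose partner is unvisited. According to a fair coin, move either to that partner or to a task of the current clique in an untouched pair. Then move within the clique to another untouched pair.

This can be done for $a=\lfloor(n-1)/2\rfloor$ stages without repeating a task. With instance $e_1$ throughout, the first label of each stage is a fair coin given the learner's observations. The expected number of mistakes is at least $a/2$.

(b) Put $\rho=(n+1)^{-n}$. Take $1/\rho$ copies of the graph in (a), and join a hub $o$ to every task of every negative clique. Start the walk at $o$, and let $A=L+ne_oe_o^\top$.

From any task, send a unit flow evenly through its clique, across the matching if necessary, and then to the hub and the ground. This shows $c_A\le4/n$. If $u_i=(1,1)$ on the positive clique of one copy and $u_i=(-1,1)$ elsewhere, then $u^\top A_\otimes u=6n$ and $\Phi_A(u)\le24$.

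On first entry into a copy, fix one path as in (a) for each of the $2^a$ coin sequences. Each path is followed with probability at least $\rho$. If one is followed, accept the copy with a probability chosen so that each coin sequence leads to acceptance with probability exactly $\rho$. Some copy is accepted with probability at least $1-1/e$. In the first accepted copy, the coin sequence is uniform and independent of the past.

Choose $u$ for that copy. Use $e_1$ along its accepted path and $e_2$ on all earlier steps. If no copy is accepted, use only $e_2$. The learner makes at least $(1-1/e)a/2$ expected mistakes, and $K=2n(n+1)^n+1$. ■

## 6. Comparison with Learners That Know the Graph

So far the benchmark has been the bound of one algorithm. We now check that, with a suitable $\kappa$, this bound is optimal on every graph. The argument combines resistance covers, as in Herbster (2008), with Foster's identity, as in the lower bound of Cesa-Bianchi et al. (2013).

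For $S>0$ and $2\le B^2\le d$, let

$$\mathcal U=\Big\{u:\ \max_i\|u_i\|\le B,\ \ u^\top L_\otimes u\le S\Big\}.$$

Let $\nu\ge1$ be the largest integer for which $G$ has $\nu$ tasks at pairwise effective resistance at least $4\nu B^2/S$.

**Proposition 13** *Some graph matrix $A$ of $G$ satisfies $\Phi_A(u)\le18\nu B^2$ for all $u\in\mathcal U$. Conversely, every learner can be forced to make $\nu B^2/6$ expected mistakes on a compatible sequence separated by some $u\in\mathcal U$, even if it knows $G$, $B$, $S$ and the walk.*

**Proof** Put $\rho=4(\nu+1)B^2/S$, and take a maximal set $Z$ of tasks at pairwise resistance at least $\rho$. Then $|Z|\le\nu$, and every task is within resistance $\rho$ of a task in $Z$. Set $\kappa=1/\rho$ on $Z$ and zero elsewhere. This gives $c_A\le2\rho$ and

$$\Phi_A(u)\le2\rho S+2\nu B^2\le18\nu B^2 .$$

For the converse, take $\nu$ tasks as in the definition of $\nu$. By Foster's identity, the Schur complement of $L$ onto them has total edge weight at most $S/(4B^2)$. Assign to each an independent uniform vector in $\{-1,1\}^b$, where $b=\lfloor B^2\rfloor-1\ge B^2/3$. The extension of least energy has energy at most $S$ and squared norms at most $b$. Appending a coordinate equal to $1$ gives $u\in\mathcal U$.

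Present all tasks in discovery order using this last coordinate. Then query the $\nu b$ random signs. Each query causes a mistake with probability $1/2$. ■

**Corollary 14** *Let $m^*$ be the minimax expected number of mistakes on compatible sequences separated by some $u\in\mathcal U$, for learners that know $G$, $B$ and $S$. On these sequences, the algorithm in Figure 1 makes $O(m^*\ln^4K)$ expected mistakes, and the algorithm of Theorem 8 makes $O(m^*\ln^2K)$. Neither uses $G$, $B$ or $S$. The factor $\ln^2K$ cannot be improved uniformly over graphs.*

**Proof** Apply Theorems 1 and 8 with the matrix of Proposition 13, for which $\Phi_A(u)\le108\,m^*$ on $\mathcal U$. The algorithms do not depend on $\delta$, so their tail bounds can be integrated. For the last claim, use Theorem 11 with $b=1$, $B^2=2$ and $S=4n$. There, (2) with $A=I+L$ gives $m^*\le16$. ■

## 7. Conclusions and Open Problems

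When a random walk discovers the tasks, their order of appearance can replace the task graph. The worst-case price is a factor $\Theta(\log^2K)$, and a single fixed interaction matrix comes within a further $O(\log^2K)$ of it. In particular, a factor $K$ gain over independent learning survives up to logarithms.

Three questions remain.

1. Can the factor $O(\log^2K)$ be attained in polynomial time for reference vectors of arbitrary norm?
2. What is the optimal factor when the active task is the random walk itself? For guarantees that hold for all examples and reference vectors at once, our results place it between $\log K/\log\log K$ and $\log^2K$.
3. Which other discovery processes satisfy Theorem 5? Directed walks are a natural case, since our proof uses the symmetry of $A$.

## Appendix A.

We use the sparsification theorem of Batson et al. (2012) in the following form. Every weighted graph on $q+1$ vertices, with Laplacian $L_0$, has a reweighted subgraph with at most $4q$ edges whose Laplacian $L_1$ satisfies $L_0\preceq L_1\preceq9L_0$.

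**Proof** [Lemma 9] Consider the connected graphs on $\{0,\dots,q\}$ with at most $4q$ edges, whose weights are multiples of $1/(16q)$ in $(0,q]$. Let $\mathcal A_q$ consist of their Laplacians with row and column $0$ deleted. There are at most $q^2$ possible edges and $16q^2$ possible weights, so $|\mathcal A_q|\le(17q^4)^{4q}$.

Rescale $A$ so that $c_A=1$, and let $A_0$ be its Schur complement onto $Z$. It corresponds to a graph on $Z$ and the ground, which we label $0$. We have $c_{A_0}\le1$ and $f_Z^\top A_0f_Z\le f^\top Af$ for all $f$.

Sparsification gives a matrix $A_1$, with at most $4q$ edges, such that $A_0\preceq A_1\preceq9A_0$. In its graph, each vertex is within resistance $1$ of the ground. Every edge therefore has effective resistance at most $2$.

Round each weight down to a multiple of $1/(16q)$. This lowers $f^\top A_1f$ by at most

$$4q\cdot\frac1{16q}\cdot2\,f^\top A_1f=\tfrac12f^\top A_1f .$$

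The rounded graph is thus connected, and each vertex is within resistance $2$ of the ground.

Finally, replace each weight larger than $q$ by $q$. An optimal unit flow in the rounded graph has absolute value at most $1$ on each edge, so its energy increases by at most $4q/q=4$. The resulting matrix $\widehat A$ belongs to $\mathcal A_q$ and satisfies $c_{\widehat A}\le6$ and $\widehat A\preceq9A_0$. Hence $\Phi_{\widehat A}(u_Z)\le54\,\Phi_A(u)$. ■
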